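# FEEDBACK LOSS IN RECURSIVE SELF-IMPROVEMENT WITH ACTION CHUNKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Robot policies commonly execute $k\ge2$ actions per observation and are trained on all length-$k$ windows of their data. We prove that repeating this recipe on a policy's own rollouts erodes feedback, even with unlimited data and exact fitting. In every finite terminating MDP with a randomized replanning phase, unfiltered self-training converges to an *unreactive* policy, which cannot respond differently to different outcomes of an action. Keeping all past data does not prevent this. With a success filter, the loop can sustain perfect success if and only if some unreactive policy is perfect. We then study linear-Gaussian policies on stabilizable, strictly unstable linear plants with full-rank noise, long episodes, and a quadratic failure hazard of scale $\varepsilon$. From every seed, the filtered loop has time-averaged failure rate $\Omega(\sqrt\varepsilon)$, whereas a frozen stabilizing seed has rate $O(\varepsilon)$. The exponent is sharp. Training only on windows that begin at replanning times restores monotone improvement.

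## 1 INTRODUCTION

Robots are increasingly retrained on experience that they collect themselves (Bousmalis et al., 2024; Physical Intelligence, 2025). Anonymous (2026) reports that this loop can raise nominal success while destroying error recovery, calls the effect *silent erosion*, and finds that it is inherited through the data. That paper explains it with a two-decision logistic model in which nominal and recovery behavior compete for parameters.

Existing theory suggests that enough data and capacity would remove the problem. In the model of Anonymous (2026), unfiltered self-cloning changes nothing, and a tabular learner does not forget. Exact imitation of successful episodes cannot lower the value of any state (Russo, 2026). Model collapse is attributed to sampling and approximation error (Shumailov et al., 2024), and accumulating data prevents it in linear regression (Gerstgrasser et al., 2024).

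However, these analyses leave out *action chunking* (Zhao et al., 2023; Chi et al., 2023), which all three architectures in Anonymous (2026) use. Suppose a robot drops an object in the middle of a chunk. It continues its carrying motion until it next observes the scene. A training window that starts just after the drop therefore pairs the dropped object with the action "keep carrying". The next policy sometimes ignores a drop that it has seen, and it adds a delay of its own. Each generation learns its predecessor's latency as if it were a decision.

We determine the long-run effect of this recursion when every generation is fitted exactly to unlimited data. Our contributions are as follows:

- **Collapse.** In every finite terminating MDP with a randomized replanning phase, unfiltered self-training converges from every seed to an unreactive policy, whether data are replaced or accumulated (Theorem 1).
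- **The limits of selection.** In the same setting, we characterize the tasks on which a success filter can sustain perfect performance (Theorem 2). In a three-state task, we find the exact threshold at which recovery goes extinct while nominal success tends to one (Theorem 3).
- **A square-root law.** For linear-Gaussian control of a strictly unstable plant in long episodes, the filtered loop has time-averaged failure rate at least of order $\sqrt\varepsilon$, against order $\varepsilon$ for a frozen stabilizing seed. The constant in the lower bound is explicit and does not depend on the seed or the dimension (Theorem 4).
- **A remedy.** Aligning the training windows with the replanning times restores the classical improvement guarantees without external data (Proposition 2).

## 2 THEORETICAL ANALYSIS

All proofs are in Appendix A.

### 2.1 Preliminaries

**Environment.** A finite MDP has finitely many states and actions and a fixed initial distribution. Action $a$ in state $s$ leads to $s'$ with probability $P(s'\mid s,a)$. With the remaining probability the episode ends, in success or in failure. We assume that the MDP is *terminating*: for some $T_0$ and $p_0>0$, from every state and whatever the agent does, the episode ends within $T_0$ steps with probability at least $p_0$. We write $J(\pi)$ for the success probability.

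**Chunked Policies.** Fix $k\ge2$. At a replanning time, the policy observes the state and draws $k$ actions, which it executes without further observation until it replans. By the chain rule, a policy is a family of action distributions $\pi(\cdot\mid c)$. The *context* $c$ consists of a state and a possibly empty word of at most $k-1$ actions.

The replanning times are $0,U,U+k,U+2k,\dots$, where $U$ is uniform on $\{1,\dots,k\}$ and drawn independently at the start. Remark 1 and Section 2.4 treat the fixed schedule $U\equiv k$. A history $h_t=(s_0,a_0,\dots,s_t)$ has the contexts
$$c^j(h_t)=(s_{t-j},a_{t-j},\dots,a_{t-1}),\qquad 0\le j\le\min(t,k-1).$$
The context that starts at the last replanning time is *active*, and $a_t$ is drawn from its distribution. Each context of a history is active for some value of $U$.

**The Training Loop.** Every time step of a retained episode starts a window $(s_t;a_t,\dots,a_{t+k-1})$, truncated at the end of the episode. On rollouts of $\pi$, the expected log-likelihood of a policy $\pi'$ is $\sum_{c,a}n_\pi(c,a)\log\pi'(a\mid c)$, where
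$$n_\pi(c,a)=\mathbb E_\pi\sum_t\sum_j\mathbf 1\big[c^j(h_t)=c,\ a_t=a\big].\tag{1}$$
The filtered counts $n_\pi^+$ have the success indicator inside the expectation. For a nonnegative array $N$, write $N(c)=\sum_aN(c,a)$.

**Definition 1** (Exact self-training). *A policy $\pi'$ fits $N$ if $N(c)\pi'(a\mid c)=N(c,a)$ for all $c,a$. In the success-filtered loop, $\pi_{g+1}$ fits $n^+_{\pi_g}$. In the unfiltered loop with weights $\lambda_g\in(0,1]$, each $\pi_g$ fits $N_g$, where*
$$N_{g+1}=(1-\lambda_g)N_g+\lambda_g\,n_{\pi_g}.$$

Fitting is unconstrained maximum likelihood, with arbitrary behavior at contexts that have no data. Taking $N_0=0$ allows any seed. The weights $\lambda_g=1$ replace the data every generation. The weights $\lambda_g=1/(g+2)$ keep the original demonstrations $N_0$ and all later data. Predicting more than $k$ actions and executing only $k$ gives the same loop, because the conditionals are fitted separately.

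**Definition 2** (Reactivity). *The reactivity of $\pi$ is*
$$\mathcal R(\pi)=\mathbb E_\pi\sum_t\max_j\big\|\pi(\cdot\mid c^j(h_t))-\pi(\cdot\mid s_t)\big\|_1 .$$
*The policy is unreactive if $\mathcal R(\pi)=0$.*

Reactivity measures how much a fresh observation changes the action. In a stochastic environment, its absence is a severe restriction.

**Proposition 1** (Unreactive policies). *Let $\pi$ be unreactive.*

*(a) If $\pi$ visits $s$, $\pi(a\mid s)>0$, and the states $x,y$ are possible outcomes of $(s,a)$, then $\pi$ visits both and $\pi(\cdot\mid x)=\pi(\cdot\mid y)$.*

*(b) If there is one initial state and $P(s\mid s,a)>0$ for all $s,a$, then $\pi$ draws all its actions independently from one distribution.*

*(c) The conclusion of (b) also holds if all transition probabilities are positive and the policy's state is a stack of the last $m<k$ states, initially padded by repetition.*

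For example, by (a) an unreactive robot does the same thing after a missed grasp as after a successful one.

### 2.2 Collapse without Selection

**Theorem 1** (Loss of feedback). *In every finite terminating MDP, every unfiltered loop with $\sum_g\lambda_g=\infty$ converges in trajectory law to an unreactive policy. Moreover,*
$$\mathcal R(\pi_g)\le C\exp\Big(-\theta\sum_{i<g}\lambda_i\Big),$$
*where $C,\theta>0$ may depend on the MDP and the run, but not on $g$.*

The bound is geometric under replacement and polynomial under accumulation. Accumulation can control sampling noise because the squared weights are summable. The error here is systematic, so the relevant sum is $\sum_g\lambda_g$, which diverges.

Every unreactive policy fits its own counts, so the theorem describes the set of possible limits exactly. The proof shows that training averages the action distributions of contexts that describe the same history. The loop is thus a consensus process over contexts, and feedback is the disagreement that it removes.

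### 2.3 What the Success Filter Can Sustain

Selection can oppose this averaging, but only by discarding episodes. The loop must therefore keep failing in order to keep reacting.

**Theorem 2** (Feedback requires failures). *Fix a finite terminating MDP and $k\ge2$.*

*(i) For every $\eta>0$ there is $C$ such that every success-filtered loop, from every seed and for every $G$, satisfies*
$$\sum_{g<G}\mathcal R(\pi_g)\le\eta G+C+C\sum_{g<G}\big(1-J(\pi_g)\big).\tag{2}$$

*(ii) If some unreactive policy has $J=1$, it is a fixed point of the loop. Otherwise there is $c>0$ such that, from every seed,*
$$\liminf_{G\to\infty}\frac1G\sum_{g<G}\big(1-J(\pi_g)\big)\ge c.$$

The second case includes tasks that a chunked policy solves perfectly. Let an object start at position $0$ of a conveyor with positions $0,\dots,4k-1$. The action *wait* advances it by one or two positions at random, and leaving the conveyor is a failure. The action *grasp* ends the episode and succeeds exactly at positions $2k$ and above.

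A perfect policy grasps when it observes such a position and otherwise waits for a whole chunk. A perfect unreactive policy would have to wait at $0$ and $1$. By Proposition 1(a) and induction it would wait everywhere, so none exists. Hence the loop has a positive long-run failure rate even when its seed never fails.

The loss can also be invisible in nominal success. The following task is a shortened variant of the one in Anonymous (2026).

**Definition 3** (Slip–recovery MDP). *Fix $p,v\in(0,1)$. There are two actions, $a_{\rm nom}$ and $a_{\rm rec}$. At the initial state $s_0$, action $a_{\rm nom}$ leads to $s_{\rm ok}$. Action $a_{\rm rec}$, a slip, leads to $s_p$ with probability $p$ and to $s_{\rm ok}$ otherwise. The next action ends the episode. At $s_{\rm ok}$, $a_{\rm nom}$ succeeds and $a_{\rm rec}$ fails. At $s_p$, $a_{\rm rec}$ succeeds, and $a_{\rm nom}$ succeeds with probability $v$.*

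**Theorem 3** (Threshold for silent erosion). *Run the success-filtered loop on this MDP from any seed with full support. Let $q_g=\pi_g(a_{\rm rec}\mid s_p)$ and*
$$\chi=\frac1{kv}+\frac{k-1}{k}\cdot\frac{p}{1-p+pv}.$$
*Then $J(\pi_g)\to1$ geometrically. If $\chi\le1$, then $q_g\to0$. If $\chi>1$, then $\inf_gq_g>0$.*

As $p\to0$, the threshold becomes $1/v=k$. Thus this recovery action survives only if it multiplies the success probability by about the chunk length or more. For $k=5$ and $p=0.1$, a recovery action that raises success from $50\%$ to $100\%$ goes extinct.

### 2.4 From Feedback to Noise in Continuous Control

The constants in Theorem 2 come from compactness. In linear control we obtain explicit ones. Consider
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad w_t\sim\mathcal N(0,I)\ \text{independent},\qquad u_t\in\mathbb R^d,$$
where $(A,B)$ is stabilizable and $A$ has spectral radius $r\ge1$. The case $r=1$ includes position control by velocity commands.

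The policy replans at multiples of $k$ and draws its chunk from $\mathcal N(Kx,\Sigma)$ with $\Sigma\succ0$. It is *stabilizing* if its $k$-step closed-loop matrix has spectral radius below one. Such policies exist because $(A,B)$ is stabilizable.

Step $t$ is survived with probability $e^{-\varepsilon\ell(x_t,u_t)}$, where $\ell$ is a quadratic form with $\ell\ge|x|^2+|u|^2$. The *failure rate* is
$$\Lambda(\pi)=-\lim_{T\to\infty}\tfrac1T\log\Pr\nolimits_\pi(\text{survive }T\text{ steps}\mid x_0=0).$$
For a stabilizing policy, let $\mathrm{cost}(\pi)$ be the long-run average of $\ell$. Jensen's inequality gives
$$\Lambda(\pi)\le\varepsilon\,\mathrm{cost}(\pi).\tag{3}$$

We work in the long-episode limit. Filtered data follow the stationary law $Q_\pi$ of the process conditioned on surviving far into the future, which exists for every policy (Lemma 1). Unfiltered data follow the policy's own stationary law. The next $(K,\Sigma)$ is the Gaussian maximum-likelihood fit to all windows, that is, the least-squares coefficient and the residual covariance.

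**Theorem 4** (Square-root law). *In this setting the following hold.*

*(i) Without a filter, from a stabilizing seed, either some $\pi_g$ is not stabilizing or $\mathrm{cost}(\pi_g)\to\infty$.*

*(ii) With the success filter, for every $0<\varepsilon\le1$ and every seed,*
$$\liminf_{G\to\infty}\frac1G\sum_{g<G}\Lambda(\pi_g)\ \ge\ \frac1{28k}\max\Big\{\varepsilon^{2/3},\ \min(r-1,1)\,\varepsilon^{1/2}\Big\}.\tag{4}$$

*(iii) The exponent $1/2$ is sharp. For $k=2$, the scalar plant $A=r>1$, $B=1$, and $\ell=x^2+u^2$, the filtered loop has a fixed point with $\Lambda=O(\sqrt\varepsilon)$ for all small $\varepsilon$.*

Compare (3) with (4). As $\varepsilon\to0$, running the loop is worse than freezing a given stabilizing seed by an unbounded factor.

The proof is an entropy balance. A stale action does not respond to the latest disturbance, so the regression records the missing response as action noise. Holding an unstable plant requires feedback, and this forces a minimum production of entropy per generation. The filter removes at most $\Lambda$ nats per time step. Hence the failure rate must keep up with the entropy produced.

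## 3 FEEDBACK-PRESERVING SELF-IMPROVEMENT

The erosion comes from pairing an action with an observation that did not produce it. *Aligned training* records the replanning times and trains only on windows that run from one replanning time to the next. In (1), it counts only the active context.

**Proposition 2** (Alignment restores improvement). *Under aligned training the following hold.*

*(a) In a finite terminating MDP, fitting unfiltered rollouts preserves the trajectory law, and fitting successful rollouts never decreases $J$.*

*(b) If in addition $U\equiv k$ and contexts without data are left unchanged, fitting successful rollouts never decreases the success probability from any state.*

*(c) In the setting of Section 2.4, the filtered loop never increases $\Lambda$.*

These are the classical guarantees of Dayan & Hinton (1997) and Russo (2026), transferred to chunks. They isolate the cause of Theorems 1–4, since the rollouts, the policy class, and the filter are unchanged in (a) and (c). With alignment, the perfect conveyor policy stays perfect, and a stabilizing linear seed keeps its $O(\varepsilon)$ failure rate. In the slip–recovery MDP, the odds of $q_g$ grow by the factor $1/v$ per generation. The price is about $k$ times fewer windows per episode.

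## 4 SCOPE AND PREDICTIONS

We report no experiments, and we do not claim that this mechanism explains the measurements of Anonymous (2026). That paper does not specify how its windows are drawn. Its unfiltered arm changes little over ten generations, and its policy-gradient arm also erodes. Both facts point to other causes in that benchmark.

Our mechanism needs disturbances that cannot be predicted when the chunk is planned. In a deterministic MDP, every state-feedback policy has an unreactive chunked version. The theory therefore predicts a gap between sliding and aligned training when disturbances are injected during data collection.

The results concern exact fits. They do not cover temporal ensembling, filtering combined with accumulation, or a permanent share of external data. The bounds in Theorems 2 and 4(ii) are averages over generations. We do not claim that the exponent $2/3$ for $r=1$ is sharp.

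## 5 RELATED WORK

The closest precedent is the open-loop inconsistency of Li et al. (2025): replaying chunks taken from closed-loop data can change the trajectory law. They bound the resulting bias for a fixed data distribution. Other work studies the trade-off between consistency and reactivity (Liu et al., 2025) and the benefits of chunking when imitating an expert (Zhang et al., 2025; Lazzati et al., 2026). We study the recursion in which a chunked policy is its own demonstrator. Exact success conditioning is monotone and convergent for single-step policies (Štrupl et al., 2022; Russo, 2026; Brun & Sun, 2026), and our results show that monotonicity fails for sliding windows. Unlike the model collapse of Shumailov et al. (2024), the loss in Theorem 1 occurs with exact conditional distributions.

Several tools are borrowed. The last step of the proof of Theorem 1 is a standard consensus argument (Blondel et al., 2005; Moreau, 2005), and the loss of dependence resembles genetic recombination (Geiringer, 1944). Theorem 3 is an error threshold in the sense of Eigen (1971), and its comparison map has the form of the Levene (1953) model. Lemma 1 uses the Riccati calculus of exponential-quadratic control (Jacobson, 1973).

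## 6 CONCLUSION

A chunked policy that is repeatedly trained on sliding windows of its own experience can lose feedback even when data and optimization are perfect. In the settings studied here, accumulating data does not stop the loss, and a success filter maintains feedback only through continued failures. Recording the replanning times and aligning the windows with them removes this source of erosion.

## A THEORY: AUXILIARY RESULTS AND PROOFS

### A.1 Auxiliary Results and Remarks

In a terminating MDP, the episode length has geometric tails uniformly over policies. Hence $J$, $\mathcal R$, $n_\pi$, and $n^+_\pi$ are bounded and continuous on the compact set of policies.

*Remark 1* (Fixed schedules). Theorem 1 also holds for $U\equiv k$ if the seed has full support and every reachable state can be occupied at times of every residue modulo $k$. The proof is at the end of A.3. Some such condition is needed: if the state reveals $t\bmod k$, then misaligned windows train only contexts that are never active.

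The two lemmas below concern Section 2.4. Write $i=t\bmod k$. Under a policy $\pi$, the action $u_t$ given the past and $x_t$ has law $\mathcal N(\mu_t,S_i)$, where $\mu_t$ is linear in $(x_{t-i},u_{t-i},\dots,u_{t-1})$. Up to a constant, the action entropy per step is
$$\Phi(\pi)=\frac1{2k}\log\det\Sigma=\frac1{2k}\sum_{i=0}^{k-1}\log\det S_i .$$
Let $\langle\cdot\rangle$ denote expectation under the data law, averaged over the $k$ values of $i$. Put $\|f\|^2=\langle|f|^2\rangle$ and $X=\|x\|^2$.

**Lemma 1** (The retained law). *For $\varepsilon>0$ and every policy, $\Lambda$ and $Q_\pi$ exist, and $Q_\pi$ is a centered Gaussian process that is stationary with period $k$. Under $Q_\pi$, given everything that precedes them, $u_t\sim\mathcal N(\mu_t+\delta_t,\tilde S_i)$ and $w_t\sim\mathcal N(b_t,\tilde W_i)$. Here $\delta_t$ and $b_t$ are linear, $0\prec\tilde S_i\preceq S_i$, and $0\prec\tilde W_i\preceq I$. Moreover,*
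$$\sum_i\Big(\log\frac{\det S_i}{\det\tilde S_i}+\log\frac1{\det\tilde W_i}\Big)=2k\Lambda,\tag{5}$$
$$\langle\delta^\top S_i^{-1}\delta\rangle+\|b\|^2+2\varepsilon\langle\ell\rangle\le2\Lambda.\tag{6}$$

For unfiltered data from a stabilizing policy, the same relations hold trivially with $\varepsilon=\Lambda=0$ and $\delta=b=0$.

**Lemma 2** (Entropy balance). *Let $\pi'$ be the successor of $\pi$ in either loop. Then*
$$\Phi(\pi)-\Lambda\le\Phi(\pi')\le\tfrac d2\log\langle\ell\rangle.\tag{7}$$
*If the loop is unfiltered, or if $\varepsilon\le1$ and $\Lambda\le\sqrt\varepsilon/(20k)$, then also*
$$\Phi(\pi')-\Phi(\pi)\ge\frac{(r-1)^2}{16kX}+\frac1{64kX^2}-3\Lambda.\tag{8}$$

### A.2 Proof of Proposition 1

All contexts of a positive-probability history have the same action distribution. For (a), take such a history $h$ ending in $s$. The histories $hax$ and $hay$ have positive probability and share the context $(s,a)$. Hence $\pi(\cdot\mid x)=\pi(\cdot\mid s,a)=\pi(\cdot\mid y)$. For (b), apply (a) with $y=s$ along each trajectory.

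For (c), take an initial stack and a word of $m$ actions that $\pi$ plays from it when $U=k$. Every stack is a possible outcome of this one context, so all stacks share its action distribution. □

### A.3 Proof of Theorem 1

**Step 1: the supports stabilize.** Let $E_g=\{(c,a):n_{\pi_g}(c,a)>0\}$. Call an initial segment of an episode *$E$-admissible* if its initial state and transitions are possible and all of its pairs $(c^j(h_t),a_t)$ lie in $E$.

A segment that has positive probability under $\pi_g$ is $E_g$-admissible. Since $\pi_{g+1}(a\mid c)>0$ on $E_g$, an $E_g$-admissible segment has positive probability under $\pi_{g+1}$ for every value of $U$. Thus $E_g\subseteq E_{g+1}$, and these finite sets eventually equal a fixed $E$. For all large $g$, and for each value of $U$, the segments of positive probability under $\pi_g$ are then exactly the $E$-admissible ones. We consider only such $g$.

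Let $\mathcal C$ be the set of contexts of admissible histories. Write $c\sim c'$ if both are contexts of one admissible history. This relation is reflexive and symmetric. If $c$ is a context of an admissible $h$, then choosing $U$ to make $c$ active shows that
$$\operatorname{supp}\pi_g(\cdot\mid c)=\{a:ha\text{ is admissible}\}.$$
The support is therefore independent of $g$ and constant on each connected component of $(\mathcal C,\sim)$.

**Step 2: training is averaging.** Let $w_g(c,c')$ be the expected number of steps at which $c$ is a context and $c'$ is the active one. Then $n_{\pi_g}(c,a)=\sum_{c'\sim c}w_g(c,c')\pi_g(a\mid c')$. Since $\pi_g$ fits $N_g$, for $c\in\mathcal C$ we have
$$\pi_{g+1}(\cdot\mid c)=\sum_{c'\sim c}M_g(c,c')\,\pi_g(\cdot\mid c'),\qquad
M_g(c,c')=\frac{(1-\lambda_g)N_g(c)\mathbf 1[c=c']+\lambda_gw_g(c,c')}{N_{g+1}(c)}.$$
The matrix $M_g$ is stochastic, and it averages distributions that have the same support. Hence the smallest positive value of $\pi_g$ on $\mathcal C$ never decreases.

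For each pair $c\sim c'$, fix one admissible history that witnesses the relation and one value of $U$ that makes $c'$ active. By the previous paragraph, the probability of this event is bounded below uniformly in $g$. So $w_g(c,c')\ge w_*>0$.

The counts $N_g(c)$ are bounded above by termination. They are eventually bounded below, because $n_{\pi_g}(c)\ge w_*$ and $\sum\lambda_g=\infty$. Thus there are positive constants $\theta_1,\theta_2,\theta_3$ such that, for large $g$ and all $c\sim c'$,
$$M_g(c,c')\ge\theta_1\lambda_g,\qquad M_g(c,c)\ge\max\{\theta_1\lambda_g,\,1-\theta_2\lambda_g\}\ge e^{-\theta_3\lambda_g}.$$

**Step 3: consensus.** Split the generations into consecutive blocks whose weights sum to between $1$ and $2$. In the product of the matrices over one block, every entry with $c\sim c'$ is at least $\min(1,\theta_1)e^{-2\theta_3}$. To see this, keep only the paths that make one jump if $c\ne c'$, and the path that makes none if $c=c'$.

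Over $|\mathcal C|$ blocks, all entries within a component are therefore bounded below by a positive constant. For each action $a$ and each component, the intervals $[\min_c\pi_g(a\mid c),\max_c\pi_g(a\mid c)]$ are nested, and their lengths shrink by a fixed factor every $|\mathcal C|$ blocks.

So $\pi_g$ converges on $\mathcal C$, at the stated rate, to a policy that is constant on components and has the same supports. That policy generates only admissible histories, and hence is unreactive. Termination converts these bounds into the bound on $\mathcal R(\pi_g)$ and into convergence of the trajectory laws. □

**Proof of Remark 1.** By induction, every history allowed by the MDP has positive probability in every generation. The directed graph $\{w_g>0\}$ is therefore fixed. Let $x$ be a possible outcome of a context $c$ that starts at a reachable state $s$ and contains $j$ actions. Visiting $s$ at residue $0$ gives $w_g(x,c)>0$ and $w_g(c,c)>0$. Visiting $s$ at residue $-j$ gives $w_g(c,x)>0$.

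Every context of a history is thus linked in both directions to the last state of that history. So each component is strongly connected and has all self-loops. Steps 2 and 3 apply to this directed graph. □

### A.4 Proof of Theorem 2

**(i)** We claim that there is an integer $L$ with the following property. If a filtered run $\pi_0,\dots,\pi_L$ has $1-J(\pi_g)\le1/L$ for all $g<L$, then $\sum_{g<m}\mathcal R(\pi_g)\le\eta m$ for some $1\le m\le L$.

Otherwise, take a counterexample for each $L$ and pass to a diagonal subsequence that converges at every generation. Fitting is a closed condition, so the limit $(\pi_g)_{g\ge0}$ is a filtered run. It has $J(\pi_g)=1$, and hence $n^+_{\pi_g}=n_{\pi_g}$, for all $g$. It is therefore also an unfiltered run with $N_0=0$ and $\lambda_g=1$. Yet it satisfies $\sum_{g<m}\mathcal R(\pi_g)\ge\eta m$ for every $m$. This contradicts Theorem 1.

Now traverse the generations $0,\dots,G-1$ of any filtered run. At generation $g$, suppose that $g+L\le G$ and that generations $g,\dots,g+L-1$ all fail with probability at most $1/L$. Then advance by the $m$ given by the claim. In every other case advance by one.

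Moves of the first kind contribute at most $\eta G$ to the sum of reactivities. Put $F=\sum_{g<G}(1-J(\pi_g))$. At most $LF$ generations fail with probability above $1/L$, so there are at most $L+L^2F$ moves of the second kind. Each contributes at most $\max\mathcal R$. This proves (2).

**(ii)** An unreactive $\pi$ fits $n_\pi$, because each context of a positive-probability history has the same distribution as the active one. If $J(\pi)=1$, then $\pi$ also fits $n^+_\pi$.

If no such policy exists, compactness gives $\eta>0$ with $\mathcal R+1-J\ge2\eta$ on all policies. Summing over generations and applying (2) yields $2\eta G\le\eta G+C+(C+1)F$. Take $c=\eta/(C+1)$. □

### A.5 Proof of Theorem 3

From generation $1$ on, $a_{\rm rec}$ has probability zero in the contexts $s_{\rm ok}$ and $(s_0,a_{\rm nom})$, since it never succeeds there. Three parameters remain, and all stay in $(0,1)$:
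$$\epsilon_n=\pi(a_{\rm rec}\mid s_0),\qquad q=\pi(a_{\rm rec}\mid s_p),\qquad z=\pi(a_{\rm rec}\mid s_0,a_{\rm rec}).$$
The policy replans at time $1$ with probability $1/k$. After a slip, it therefore plays $a_{\rm rec}$ with probability $e^\circ=(k-1)z/k$ at $s_{\rm ok}$, and with probability $e=q/k+e^\circ$ at $s_p$. A slip is followed by success with probability
$$Y=p\big(e+(1-e)v\big)+(1-p)(1-e^\circ).$$
Fitting the successful episodes gives
$$q'=\frac e{e+(1-e)v},\qquad z'=\frac{pe}Y,\qquad\frac{\epsilon_n'}{1-\epsilon_n'}=Y\frac{\epsilon_n}{1-\epsilon_n}.$$
Since $1-e+e^\circ\ge1/2$, we have $1-Y\ge\frac12\min\{p(1-v),1-p\}$. So $\epsilon_n\to0$ geometrically, and $J\ge1-\epsilon_n$.

Put $T_b(e)=be/(1+(b-1)e)$, $b_1=1/v$, and $b_2=p/(1-p+pv)$. Using $e^\circ\le e$,
$$e'\le f(e):=\tfrac1kT_{b_1}(e)+\tfrac{k-1}kT_{b_2}(e),$$
and
$$\frac{f(e)-e}{e(1-e)}=\frac1k\,\frac{b_1-1}{1+(b_1-1)e}+\frac{k-1}k\,\frac{b_2-1}{1+(b_2-1)e}.$$
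The right side is strictly decreasing in $e$ and equals $\chi-1$ at $0$. If $\chi\le1$, then $f(e)<e$ on $(0,1)$. So $e_g$ decreases to a limit $e_\infty\le f(e_\infty)$, which must be $0$. Hence $q_g\to0$.

Using $e^\circ\ge0$ instead gives $e'\ge e\,\psi(e)$, where $\psi$ is continuous and positive on $[0,1]$ and $\psi(0)=\chi$. If $\chi>1$, choose $e_*>0$ with $\psi\ge1$ on $[0,e_*]$. Then $e'\ge\min\{e,\ e_*\min\psi\}$, so $\inf_ge_g>0$. Finally, $q'\ge e$. □

### A.6 Proof of Lemma 1

The states and actions of one chunk are linear in its initial state $x_0$ and a standard Gaussian vector $\zeta$, which collects the action noise and the disturbances. For $H\succeq0$, Gaussian integration gives
$$\mathbb E\Big[e^{-\varepsilon\sum_{t<k}\ell_t-x_k^\top Hx_k/2}\,\Big|\,x_0\Big]=a(H)\,e^{-x_0^\top\Gamma(H)x_0/2},$$
where $\ell_t=\ell(x_t,u_t)$, the function $a$ is positive and continuous, and
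$$x_0^\top\Gamma(H)x_0=\min_\zeta\Big\{|\zeta|^2+2\varepsilon\sum_{t<k}\ell_t+x_k^\top Hx_k\Big\}.\tag{9}$$
The map $\Gamma$ is continuous and monotone. It is bounded, because the last disturbance can be chosen to make $x_k=0$. So $\Gamma^n(0)$ increases to a fixed point $H$. The probability of surviving $n$ chunks from $x_0=0$ is $\prod_{j<n}a(\Gamma^j(0))$. Hence $\Lambda$ exists and $a(H)=e^{-k\Lambda}$.

Condition on surviving $n$ chunks and let $n\to\infty$. The law of the first chunk converges to the law whose density relative to the unconditioned one is
$$\exp\Big(k\Lambda-\varepsilon\sum_{t<k}\ell_t-\tfrac12x_k^\top Hx_k+\tfrac12x_0^\top Hx_0\Big).\tag{10}$$
Under this law, $\zeta$ is Gaussian with a fixed covariance, and its mean is the minimizer in (9). Thus $x_k$ equals $Mx_0$ plus independent centered Gaussian noise, and (9) gives $H\succeq M^\top HM+2\varepsilon I$. So $M$ has spectral radius below one, and the chain has a unique stationary law. This is $Q_\pi$.

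Each successive conditional density is multiplied by a factor proportional to the exponential of a negative semidefinite quadratic form. This shifts its mean linearly and can only decrease its covariance. Evaluating the ratio of the joint densities at the zero trajectory and comparing with (10) gives (5).

Finally, take the $Q_\pi$-expectation of the logarithm of (10). By stationarity it equals $k\Lambda-k\varepsilon\langle\ell\rangle$. By the chain rule it is also a sum of Gaussian relative entropies. Each of these is at least half the squared Mahalanobis norm of its mean shift. This gives (6). □

### A.7 Proof of Lemma 2

**Step 1: the entropy of the fit.** By the chain rule, the $j$-th conditional of $\pi'$ is the least-squares regression of $u_t$ on $(x_{t-j},u_{t-j},\dots,u_{t-1})$ under $\langle\cdot\rangle$. Let $S_j'$ be its residual covariance, and let $\bar S=\frac1k\sum_i\tilde S_i$. The innovation of $u_t$ is orthogonal to everything that precedes it, so
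$$\bar S\preceq S_j'\preceq\langle uu^\top\rangle\preceq\langle\ell\rangle I.$$
This gives the upper bound in (7). Concavity of $\log\det$ and (5) give $\frac12\log\det\bar S\ge\Phi(\pi)-\Lambda$. Hence
$$\Phi(\pi')-\Phi(\pi)\ge\frac D{2k}-\Lambda,\qquad D:=\log\frac{\det S_0'}{\det\bar S}\ge0.\tag{11}$$
This completes (7).

From now on assume the hypothesis of (8). Then $e^{2k\Lambda}\le2$. All terms in (5) are nonnegative, so $S_i\preceq2\tilde S_i$ and $\tilde W_i\succeq I/2$.

**Step 2: feedback produces entropy.** Choose a complex unit vector $\nu$ with $\nu^*A=\xi\nu^*$ and $|\xi|=r$. Stabilizability gives $\beta:=\nu^*B\ne0$. Let $L$ be the regression coefficient of $u_t$ on $x_t$, and put $\kappa=\beta L$ and $\sigma^2=\beta S_0'\beta^*>0$.

All eigenvalues of $\bar S^{-1}S_0'$ are at least one, and the largest is at least $\sigma^2/\beta\bar S\beta^*$. Therefore
$$D\ge\log\frac{\sigma^2}{\beta\bar S\beta^*}\ge\frac{\sigma^2-\beta\bar S\beta^*}{\sigma^2}=\frac{\|\beta\mu+\beta\delta-\kappa x\|^2}{\sigma^2}.$$
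When $i\ge1$, the mean $\mu_t$ is determined before $w_{t-1}$ is drawn. At that moment $x_t$ still has conditional covariance at least $I/2$. At least half of the time steps have $i\ge1$, so $\|\beta\mu-\kappa x\|^2\ge|\kappa|^2/4$.

Also $\beta S_i\beta^*\le2k\,\beta\bar S\beta^*\le2k\sigma^2$. Cauchy–Schwarz and (6) then give $\|\beta\delta\|^2\le4k\Lambda\sigma^2$. Using $\|f+f'\|^2\ge\frac12\|f\|^2-\|f'\|^2$, we obtain
$$D\ge\frac{|\kappa|^2}{8\sigma^2}-4k\Lambda.\tag{12}$$

**Step 3: stationarity requires feedback.** Put $y=\nu^*x$, $Y=\|y\|\le\sqrt X$, and $Z=\xi y+\beta u$, so that $y_{t+1}=Z_t+\nu^*w_t$. Stationarity gives $Y^2\ge\|Z+\nu^*b\|^2+\frac12$. Since $\|b\|^2\le2\Lambda$,
$$\|Z\|^2\le Y^2-\tfrac12+2\sqrt{2\Lambda X}+2\Lambda\le Y^2-\tfrac14 .$$
The last inequality is trivial in the unfiltered loop. In the filtered loop it follows from $X\le\Lambda/\varepsilon$, which is part of (6), and from $\Lambda\le\sqrt\varepsilon/40$.

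The regression residual is uncorrelated with $x$, so $\|Z\|^2=\|\xi y+\kappa x\|^2+\sigma^2$. It follows that $\sigma\le Y$ and
$$rY-|\kappa|\sqrt X\le\|\xi y+\kappa x\|\le\sqrt{Y^2-\sigma^2-\tfrac14}\le Y-\frac{\sigma^2+1/4}{2Y}.$$
Since $\sigma^2+\frac14\ge\sigma$, this gives $|\kappa|\sqrt X\ge\sigma\big(r-1+\frac1{2\sqrt X}\big)$. Hence
$$\frac{|\kappa|^2}{\sigma^2}\ge\frac{(r-1)^2}X+\frac1{4X^2}.$$
Substituting into (12) and then into (11) proves (8). □

### A.8 Proof of Theorem 4

Write $\Phi_g=\Phi(\pi_g)$ and $\Lambda_g=\Lambda(\pi_g)$.

**(i)** Suppose that every $\pi_g$ is stabilizing and that $\mathrm{cost}(\pi_g)\le C$ infinitely often. By (8), $\Phi_g$ is increasing, and it gains at least $1/(64kC^2)$ infinitely often. So $\Phi_g\to\infty$. By (7), however, $\Phi_{g+1}\le\frac d2\log C$ infinitely often. This is a contradiction.

**(ii)** Let $m_\varepsilon\le\sqrt\varepsilon$ denote the maximum in (4). We claim that every generation satisfies
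$$\Phi_{g+1}-\Phi_g+4\Lambda_g\ge\frac{m_\varepsilon}{7k}.\tag{13}$$
If $\Lambda_g>\sqrt\varepsilon/(20k)$, then by (7) the left side is at least $3\Lambda_g\ge\sqrt\varepsilon/(7k)$. Otherwise, by (8) and $X\le\Lambda_g/\varepsilon$, it is at least
$$\Lambda_g+\frac{(r-1)^2\varepsilon}{16k\Lambda_g}+\frac{\varepsilon^2}{64k\Lambda_g^2}\ \ge\ \max\Big\{\frac{(r-1)\sqrt\varepsilon}{2\sqrt k},\ \frac{\varepsilon^{2/3}}{4k^{1/3}}\Big\}\ \ge\ \frac{m_\varepsilon}{7k}.$$
Put $F_G=\sum_{g<G}\Lambda_g$. By (6) and (7), $\Phi_G\le\frac d2\log(F_G/\varepsilon)$. Summing (13) therefore gives
$$4F_G+\tfrac d2\log(F_G/\varepsilon)\ge\frac{Gm_\varepsilon}{7k}+\Phi_0 .$$
So $F_G\to\infty$, the logarithm is $o(F_G)$, and (4) follows.

**(iii)** Multiply states and actions by $\varepsilon^{1/4}$, and put $\eta=\sqrt\varepsilon$. In these units the disturbance has variance $\eta$ and the hazard is $\eta(x^2+u^2)$. With $z_t=rx_{t-1}+u_{t-1}$, write a policy as
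$$u_0\sim\mathcal N(K_0x_0,S_0),\qquad u_1\sim\mathcal N(K_1z_1+Rx_0,S_1).$$
We use the coordinates $K=\frac12(K_0+K_1)$, $S=\frac12(S_0+S_1)$, and $\Delta=(K_1-K_0,\,S_1-S_0,\,R)$. Put $m=r+K$ and $V=(1+K^2)/(1-m^2)$.

*Smoothness.* The update is smooth in the parameters and in $\eta\ge0$ near every point with $\eta=0$, $\Delta=0$, $S>0$, and $|m|<1$. Indeed, the covariance of a chunk is polynomial in these variables, and taking $\zeta=0$ in (9) shows that $H=O(\eta)$. The implicit function theorem applies to $H=\Gamma(H)$, because $\Gamma'(0)=m^4<1$ at such a point. The regressions are nonsingular because $S>0$.

*Linearization at $\eta=0$.* Here $x_t=z_t$, and every policy with $\Delta=0$ is fixed. At such a policy the regressors have the same law at both phases. To first order in $\Delta$, the pooled regression therefore averages the coefficients of the two phases:
$$K_1'=K,\qquad R'=R/2,\qquad K_0'=K+mR/2,\qquad S_0'=S_1'=S.$$
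Thus $\Delta'=(-mR/2,\,0,\,R/2)$ to first order, and this linear map has no eigenvalue $1$. The equation $\Delta'=\Delta$ therefore has a smooth solution $\Delta(K,S,\eta)=O(\eta)$, uniformly on compact sets of $(K,S)$.

*First order in $\eta$ at $\Delta=0$.* The effects of the disturbance and of the filter add. Under the disturbance alone, the action mean is $Kx_t$ at even times and $Kz_t=K(x_t-w_{t-1})$ at odd times. The state variance is $S/(1-m^2)+O(\eta)$. Hence $K_0$ changes by $-\eta K(1-m^2)/(2S)$, both variances grow by $\eta K^2/2$, and $K_1$ and $R$ do not change.

Under the filter alone, to first order, each action law $\mathcal N(Kx,S)$ is reweighted by $e^{-\eta[u^2+V(rx+u)^2]}$. Hence both gains change by $-2\eta S(K+Vm)$, both variances change by $-2\eta S^2(1+V)$, and $R$ does not change.

*The fixed point.* On the solution of $\Delta'=\Delta$ we have $R=R/2+O(\eta^2)$, so $R=O(\eta^2)$. The two remaining equations, $S'=S$ and $K'=K$, become after division by $\eta$
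$$\frac{K^2}2-2S^2(1+V)+O(\eta)=0,\qquad-\frac{K(1-m^2)}{4S}-2S(K+Vm)+O(\eta)=0,$$
with smooth remainders. Let $m$ range over $[0,m_1]$ with $m_1<1$, so that $K=m-r<0$. At $\eta=0$ the first equation has the simple positive root $S=|K|/(2\sqrt{1+V})$, which continues smoothly to small $\eta$. After substituting this root and multiplying by $4S$, the second equation reads
$$-K(1-m^2)-\frac{2K^2(K+Vm)}{1+V}+O(\eta)=0.$$
The leading expression is positive at $m=0$ and tends to $-2(r-1)^2<0$ as $m\uparrow1$. Fix $m_1$ at which it is negative. For all small $\eta$, the intermediate value theorem gives a fixed point in a fixed compact set of stabilizing policies. Its cost in the rescaled units is bounded, so (3) gives $\Lambda=O(\eta)=O(\sqrt\varepsilon)$. □

### A.9 Proof of Proposition 2

**(a)** Unfiltered aligned counts are proportional to $\pi(\cdot\mid c)$ at every context that is ever active. The fit therefore has the same trajectory law as $\pi$. For filtered counts with $J(\pi)>0$, Jensen's inequality gives
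$$\log\frac{J(\pi')}{J(\pi)}\ge\mathbb E_\pi\Big[\sum_t\log\frac{\pi'(a_t\mid c_t)}{\pi(a_t\mid c_t)}\ \Big|\ \text{success}\Big],$$
where $c_t$ is the active context. The aligned fit maximizes the right side over $\pi'$, and $\pi'=\pi$ makes it zero.

**(b)** When $U\equiv k$, the law of the current state, given the active context and given that the episode is still running, does not depend on the policy. The active contexts are therefore the states of a terminating MDP. Let $V$ and $Q$ be the state and action values of $\pi$ in that MDP.

At contexts with data, the fit is $\pi'(a\mid c)=\pi(a\mid c)Q(c,a)/V(c)$. Cauchy–Schwarz gives $\sum_a\pi'(a\mid c)Q(c,a)\ge V(c)$, and equality holds at the unchanged contexts. Iterating this inequality and using termination gives $V^{\pi'}\ge V$ everywhere.

**(c)** Start the chain (10) at $x_0=0$ and apply Jensen's inequality to the survival probability of any policy $\pi'$. In the limit of long episodes,
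$$\Lambda(\pi')\le\varepsilon\langle\ell\rangle+\mathrm{KL}(Q_\pi\,\|\,\pi'),$$
where the last term is the relative entropy per step of $Q_\pi$ with respect to the rollout law of $\pi'$. By (10), equality holds for $\pi'=\pi$. The aligned maximum-likelihood fit minimizes the last term, so it satisfies $\Lambda(\pi')\le\Lambda(\pi)$. □
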